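# When Larger Volatility Changes Hurt: Minimax Rates for Proxy-SVARs with Invalid Proxies and a Changing Block of Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angelini, Fanelli and Neri (2024) show that stability restrictions at a volatility break can deliver root-$T$ estimates of regime-dependent impulse responses, even with invalid proxies. We determine how far this conclusion can be made uniform in a Gaussian model with one break. Shock variances are unrestricted, $r$ proxies have unrestricted but constant loadings, and the impact of $k$ target shocks on $q$ variables may change.

Let $\rho$ be the scale of the loadings, $\delta$ that of the target break, and $\gamma$ that of the other shocks' volatility shift, with $\delta/\gamma$ small. For every generically identified specification of this form, and around almost every parameter configuration, the minimax error for the change in the responses, relative to $\delta$, has exact order $\min\{1,\gamma^m/(\rho\delta^{m+1}\sqrt T)\}$. Here $m=\lceil k/r\rceil$ if $q>r$, and $m=0$ otherwise. For $k\ge2$ the same rate holds for the responses themselves.

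When $q>r$, a larger volatility shift therefore makes estimation harder. With fixed $\rho$ and $\gamma$, the change is detectable when $\delta\gg T^{-1/2}$, but estimable only when $\delta\gg T^{-1/(2m+2)}$. Minimum distance attains the rate, and a version of the lower bound has numerical constants that do not depend on the dimension.

## 1 Introduction

A contaminated proxy is correlated with shocks other than those it is meant to measure. Angelini, Fanelli and Neri (2024), hereafter AFN, show how to use such a proxy when the sample contains a volatility break. The investigator states which coefficients survive the break and estimates all parameters by classical minimum distance (CMD). Under a rank condition, AFN obtain standard asymptotics for impulse response functions (IRFs) that differ across regimes. They associate weak identification with a vanishing difference between the two regime covariance matrices.

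This suggests a uniform version of their result. A large volatility shift, strong proxies and a statistically evident change in the IRFs should together guarantee accurate estimates. We show that this is false, and we find the rate that replaces it in a class of their models.

In this class, the impact of $k$ target shocks on $q$ variables may change, as may all shock variances. The remaining impact coefficients and the loadings of the $r$ proxies are constant. No exogeneity restriction is imposed. Suppose that the impact and variances of the target shocks move by order $\delta$, the variances of the other shocks move by a larger order $\gamma$, and the loadings have order $\rho$. For identified specifications, generic parameters and Gaussian data, the best possible error for the change in the IRFs, relative to $\delta$, has order $\min\{1,\varphi_T\}$, where

$$
\varphi_T=\frac{1}{\rho\delta\sqrt T}\Big(\frac{\gamma}{\delta}\Big)^{m},
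\qquad
m=\begin{cases}\lceil k/r\rceil,&q>r,\\ 0,&q\le r.\end{cases}
\tag{1}
$$

With two or more target shocks, this is also the best possible error for the IRFs themselves.

The first factor in (1) is the expected cost of a small break and weak loadings. The second has three consequences when $q>r$.

1. The risk increases with $\gamma$. Holding the target parameters and proxy loadings fixed, a larger volatility shift can destroy consistency for every estimator.
2. With $\rho$ and $\gamma$ fixed, breaks between $T^{-1/2}$ and $T^{-1/(2m+2)}$ are detected with probability tending to one, yet cannot be estimated to vanishing relative error. This happens although the model is correctly specified, globally identified, and satisfies AFN's rank condition.
3. Invalid proxies can change the rate. With $q=2$, a second proxy lowers the power of $1/\delta$ from $k+1$ to one.

AFN's theory holds the parameter fixed as $T$ grows, so our bounds do not contradict it. They show how large $T$ must be before such an approximation can be reliable.

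**Connections with the literature.** Identification through heteroskedasticity with constant IRFs is developed by Rigobon (2003) and Lanne and Lütkepohl (2008), and combined with proxies by Schlaak, Rieth and Podstawski (2023). The closest work on weak identification is Lewis (2022), where variance changes are within order $T^{-1/2}$ of being proportional. Montiel Olea, Stock and Watson (2021) treat proxy relevance of order $T^{-1/2}$. Our bounds bind far outside both neighborhoods.

Magnusson and Mavroeidis (2014), Bacchiocchi and Fanelli (2015) and Bacchiocchi and Kitagawa (2024) study identification and inference under stability restrictions. Lütkepohl and Schlaak (2022) and Bruns and Lütkepohl (2024) use proxies to test for changing IRFs. Huang and Neri (2026) and Francis, Hansen and Tong (2026) handle contamination by restricting its size or form. We know of no earlier minimax rate for regime-dependent IRFs with contaminated proxies.

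Several of our tools come from linear systems theory. We use the Riccati description of invariant subspaces (Stewart, 1973) and ideas from partial realization and controlled invariant subspaces (Kalman, 1971; Wonham, 1985). Ill-conditioning of Krylov matrices is well known (Beckermann and Townsend, 2017), and exponential sample requirements arise in learning state-space dynamics (Tsiamis and Pappas, 2021). Here the dynamics are known, and the Krylov structure comes from two covariance matrices. Heinrich and Kahn (2018) draw a similar contrast between pointwise and minimax rates for finite mixtures.

**Structure of the paper.** Section 2 gives the model, the finite-sample lower bound and the exact rate. Section 3 works through examples, and Section 4 concludes. The supplementary material contains all proofs.

## 2 Proxy-SVARs with a Changing Block of Responses

### 2.1 Baseline Model and Stability Restrictions

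Let $u_t$ be the $n$ VAR innovations, $\varepsilon_t$ the $n$ structural shocks and $z_t$ the $r\ge1$ proxies. With break date $T_B$,

$$
\begin{array}{lll}
u_t=H\varepsilon_t, & \operatorname{Var}(\varepsilon_t)=I_n, & t\le T_B,\\
u_t=(H+\Delta)\varepsilon_t, & \operatorname{Var}(\varepsilon_t)=\Lambda, & t>T_B,
\end{array}
\qquad z_t=R\varepsilon_t+\zeta_t .
$$

Both impact matrices are nonsingular, and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ is positive definite. The measurement error $\zeta_t$ is uncorrelated with $\varepsilon_t$ and has positive definite covariance $\Omega_i$ in regime $i$.

The first $k$ shocks, $1\le k<n$, are the targets. They are the shocks whose transmission may change. Write $\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)$ and $R=(\Phi,\Upsilon)$ accordingly. Relevance $\Phi$ and contamination $\Upsilon$ are both free. AFN take $r\ge k$, and we also allow $r<k$.

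Let $J$ and $E$ be the first $k$ and the first $q$ columns of $I_n$, with $1\le q\le n$. The stability restrictions are that $R$ is constant and

$$
\Delta=EDJ',\qquad D\in\mathbb R^{q\times k}\text{ free}. \tag{2}
$$

These are linear restrictions of the kind AFN allow. A *structure* is a list $\varsigma=(H,\Delta,\Lambda,R,\Omega_1,\Omega_2)$ with these properties. A *relabeling* changes the signs of shocks and permutes them within the target and non-target groups.

The two covariance matrices of $(u_t',z_t')'$, stacked in a vector $\sigma(\varsigma)$, correspond smoothly and one-to-one to $\Omega_1,\Omega_2$ and

$$
\Sigma_1=HH',\quad \Sigma_2=(H+\Delta)\Lambda(H+\Delta)',\quad
B_1=RH^{-1},\quad B_2=R(H+\Delta)^{-1}.
$$

Here $B_i$ is the coefficient in the regression of $z_t$ on $u_t$. Throughout, $m$ is as in (1) and $d=\max\{q-r,0\}$. Matrix norms are spectral unless marked $F$ for Frobenius.

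### 2.2 DGP and Assumptions

**Assumption 1 (Sampling).** The vectors $(u_t',z_t')'$, $t=1,\dots,T$, are observed, independent, centered and Gaussian. The break date $T_B=\lfloor\tau_BT\rfloor\ge1$ is known, with $\tau_B\in(0,1)$ fixed.

Observing $u_t$ amounts to knowing the VAR slopes. Our lower bounds therefore also hold in any larger model with unknown slopes, an unknown break date, fewer restrictions, or a class of distributions that includes the Gaussian.

For the exact rate we separate the size of the parameters from their shape.

**Assumption 2 (Scales).** For scales $0<\rho\le1$ and $0<\delta\le\gamma\le1$,

$$
R=\rho R_0,\qquad \Delta=\delta ED_0J',\qquad
\Lambda=I_n+\operatorname{diag}(\delta L_1,\gamma L_2),\qquad \Omega_1=\Omega_2=I_r,
$$

where $\operatorname{diag}(L_1,L_2)=\operatorname{diag}(\ell_1,\dots,\ell_n)$ and $|\ell_i|<1$. We call $\vartheta=(H,R_0,D_0,\ell)$ the *shape*.

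The scales may depend on $T$ in any way. Multiplying the second-regime data by a constant rescales $\Lambda$ and $\Omega_2$ and leaves $(H,\Delta,R)$ unchanged. A fixed volatility factor common to all shocks can therefore be added without affecting the rates.

### 2.3 A Lower Bound for Every Estimator

The first result needs neither Assumption 2 nor genericity. Given a reference matrix $H$ and a scale $\delta$, define the distance between two structures by

$$
\mathfrak d(\varsigma^a,\varsigma^b)=\min_{\text{relabelings}}
\Big\{\|H^{-1}(H^a-H^b)J\|+\delta^{-1}\|H^{-1}(\Delta^a-\Delta^b)\|\Big\}.
$$

It adds the error in the target impact responses to the relative error in their change.

**Proposition 1 (Finite-sample lower bound).** *Let Assumption 1 hold and $q>r$. Let $\varsigma$ be any structure such that, for some positive $\rho,\delta,\gamma$ with $\delta\le\gamma/20$,*

$$
\|H^{-1}\Delta\|\le\delta,\quad \|\Lambda_1-I\|\le\delta,\quad
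\gamma\le|\lambda_i-1|\le1\ \ (i>k),\quad \|\Omega_2^{-1/2}R\|_F\le\rho. \tag{3}
$$

*(i) For each $s\in(0,1]$ there is a structure $\tilde\varsigma$ with the same $\Sigma_1,\Sigma_2,B_1,\Omega_1,\Omega_2$, with $\|\tilde H^{-1}\tilde\Delta\|\le3\delta$, and with*

$$
\mathfrak d(\varsigma,\tilde\varsigma)\ge0.4\,s,\qquad
\mathrm{KL}\le s^2\,T\rho^2\delta^2\,(3\delta/\gamma)^{2m}.
$$

*Here $\mathrm{KL}$ is the Kullback–Leibler divergence between the two laws of the sample.*

*(ii) For a suitable $s$, under at least one of these two structures, any estimator has $\mathfrak d$-error at least*

$$
0.2\,\min\Big\{1,\ \frac{(\gamma/3\delta)^m}{\rho\delta\sqrt{2T}}\Big\}
$$

*with probability at least $1/4$.*

The constants do not depend on the dimensions. With $\rho,\delta,\gamma$ fixed, the required sample size therefore grows exponentially in $k/r$. Both structures satisfy every stability restriction, so a test of overidentifying restrictions gives no warning.

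### 2.4 Attaining the Bound

#### 2.4.1 Identification

We first determine which specifications are identified.

**Proposition 2 (Identification of block specifications).** *If*

$$
n\ge k+dm, \tag{4}
$$

*then Lebesgue-almost every structure is globally identified by $\sigma(\varsigma)$ up to relabeling, and the Jacobian of $\sigma$ has full column rank there. If (4) fails, almost every structure is not locally identified by $\sigma(\varsigma)$.*

Full column rank is AFN's rank condition. Under (4), it thus holds at almost every structure covered by Proposition 1.

#### 2.4.2 Estimation

Fix a target shock $j\le k$ and a vector $w\in\mathbb R^n$. We consider two kinds of parameter:

$$
g=w'He_j\quad(w\ne0,\ k\ge2),
\qquad\text{or}\qquad
g=w'\Delta e_j/\delta\quad(E'w\ne0,\ k\ge1). \tag{5}
$$

The first is a response. The second is the change in the response to a shock of fixed size, in units of $\delta$. Unit vectors $w$ give impact responses. With known slopes common to both regimes, rows of the moving-average matrices give later horizons.

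Let $\hat\sigma$ stack the sample covariance matrices. A *minimum distance estimator* is a measurable choice of structure satisfying, for a fixed $C_0\ge1$,

$$
\|\sigma(\hat\varsigma)-\hat\sigma\|\le C_0\inf_{\varsigma'}\|\sigma(\varsigma')-\hat\sigma\|+T^{-1/2}. \tag{6}
$$

This includes global CMD with any weight matrix of bounded condition number. Computing $\hat\varsigma$ does not require knowledge of the scales.

**Proposition 3 (Exact minimax rate).** *Let Assumptions 1–2 and (4) hold, and fix $g$ as in (5). For almost every shape $\vartheta^\circ$ and every sufficiently small closed ball $\mathcal N$ centered at it, there are $C<\infty$ and $\omega_0>0$ such that, for all $T$ and all scales with $\delta\le\omega_0\gamma$,*

$$
C^{-1}\min\{1,\varphi_T\}\ \le\
\inf_{\hat g}\ \sup_{\vartheta\in\mathcal N}\ \mathbb E_\vartheta\min\{1,|\hat g-g|\}
\ \le\ C\min\{1,\varphi_T\}.
$$

*The lower bound holds even if the scales are known. Every minimum distance estimator attains the upper bound, with a constant depending on $C_0$, once it is relabeled so that $\hat H$ is closest to $H^\circ$.*

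The upper bound rests on a deterministic inequality, Lemma S3. When $\varphi_T\to0$, that lemma gives an $O_{\mathbb P}(\varphi_T)$ error for the impact parameters from any root-$T$ consistent $\hat\sigma$, without Gaussianity or known slopes.

To read the rate, set $\rho=1$, $\delta=T^{-\alpha}$ and $\gamma=T^{-\beta}$, with $0\le\beta<\alpha$. Uniformly consistent estimation on $\mathcal N$ is possible if and only if

$$
(m+1)\alpha-m\beta<\tfrac12. \tag{7}
$$

For $m\ge1$ and $1/(2m+2)\le\alpha<1/2$, consistency thus requires the volatility shift to *vanish* fast enough.

Detection is much easier. If $\Delta=0$, then $B_1=B_2$. On $\mathcal N$, $\|B_1-B_2\|$ has exact order $\rho\delta$ (Section S.3). A comparison of the two regressions therefore rejects constant IRFs with probability tending to one whenever $\rho\delta\sqrt T\to\infty$.

## 3 Fiscal Dimensions and Other Examples

**One target and one proxy.** Take $n=q=2$ and $k=r=1$. The row vector $B_1-B_2$ is proportional to the first row of $H^{-1}$. Hence $(B_1-B_2)u_t$ is a multiple of the target shock in each regime, and the target impact vector in regime $i$ is proportional to $\Sigma_i(B_1-B_2)'$.

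This explains the rate. The direction of $B_1-B_2$ is estimated with error $1/(\rho\delta\sqrt T)$, which mixes some of the other shock into the estimated target. That shock's variance changes by $\gamma$, producing a spurious change in the IRF of order $\gamma/(\rho\delta\sqrt T)$. Dividing by $\delta$ gives (1) with $m=1$.

**Two fiscal shocks and two proxies.** Take the dimensions of AFN's application, $n=3$ and $k=r=2$, and let all responses to the fiscal shocks change, so that $q=3$. This differs from their estimated specification, which fixes the shock variances, imposes zero restrictions and lets relevance change.

Condition (4) holds with $m=1$. Let $\rho=1$ and $\delta=T^{-1/3}$. If the variance of the output shock changes by order $T^{-1/4}$, the fiscal responses can be estimated at rate $T^{-1/12}$. If it changes by a fixed amount, no estimator is uniformly consistent.

Contamination is what makes the responses hard to estimate here. If $\Upsilon=0$ were known, with $\Phi/\rho$ well conditioned, we would have

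$$
B_1\Sigma_1B_1'=\Phi\Phi',\qquad B_2\Sigma_2B_2'=\Phi\Lambda_1\Phi',\qquad HJ=\Sigma_1B_1'(\Phi')^{-1}.
$$

This eigenproblem has gaps of order $\delta$. It gives $HJ$ with error $O_{\mathbb P}(1/(\rho\delta\sqrt T))$ for every $\gamma$.

**Larger systems.** Table 1 gives the threshold that $\delta$ must exceed in order of magnitude when $\rho=\gamma=1$. In every row, $\delta\gg T^{-1/2}$ suffices for detection.

*Table 1. Break size required for consistent estimation.*

| $n$ | $k$ | $q$ | $r$ | Threshold |
|---|---|---|---|---|
| 2 | 1 | 2 | 1 | $T^{-1/4}$ |
| 3 | 2 | 3 | 2 | $T^{-1/4}$ |
| 3 | 2 | 2 | 2 | $T^{-1/2}$ |
| 4 | 2 | 2 | 1 | $T^{-1/6}$ |
| $2k$ | $k$ | 2 | 1 | $T^{-1/(2k+2)}$ |
| $2k$ | $k$ | 2 | 2 | $T^{-1/2}$ |

For a finite-sample instance, take $(n,k,q,r)=(6,3,2,1)$, with $\gamma=1/2$, $\delta=1/40$ and $\rho=1$ in (3). Proposition 1 gives an error of at least $0.2$, with probability at least $1/4$ under one of its two structures, for every $T\le7\times10^7$.

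## 4 Concluding Remarks

For block stability restrictions with free shock variances and constant proxy loadings, minimum distance is generically rate-optimal when $\delta/\gamma$ is small. Its accuracy is governed by $T\rho^2\delta^2(\delta/\gamma)^{2m}$. When $q>r$, strong proxies, a large volatility shift and a clear rejection of constant IRFs do not make this quantity large. The extra factor disappears when there are at least as many proxies as variables whose responses may change, even if all the proxies are contaminated. We have not determined the rates for other patterns of restrictions or for several breaks.

## Supplementary Material: Proofs

### S.1 Notation

Given a structure, define

$$
P=H^{-1}\Delta J,\quad M=I+PJ',\quad N=I-M^{-1}=M^{-1}PJ',\quad
c=(RM^{-1}P)',\quad \mathcal E=\operatorname{col}(H^{-1}E).
$$

Then $RN=c'J'$. Since $N=PJ'M^{-1}$, its columns lie in $\mathcal E$.

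Let $J_2$ be the last $n-k$ columns of $I_n$. For $P$ and for the objects $Z,V,x$ below, subscripts 1 and 2 denote the first $k$ and the last $n-k$ rows. Put

$$
F=\Lambda M'=\begin{pmatrix}I+A&F_{12}\\0&\Lambda_2\end{pmatrix},
\qquad A=\Lambda_1(I+P_1')-I,\qquad F_{12}=\Lambda_1P_2'.
$$

Let $V$ be an orthonormal basis of $\mathcal E\cap\ker R$. Write $\mathcal K_i(A,c)=[c,Ac,\dots,A^{i-1}c]$, which is empty for $i=0$.

*Whitened coordinates* replace $u_t$ by $H^{-1}u_t$. In them $H=\Sigma_1=I$, $B_1=R$, $B_2=RM^{-1}$ and $F=M^{-1}\Sigma_2$. For any other structure, restriction (2) then says that $\tilde\Delta$ has columns in $\mathcal E$ and $\tilde\Delta J_2=0$.

### S.2 The Lower Bound

We work in whitened coordinates.

**Lemma S1 (Alternative structures).** *Let $Z$ be $n\times k$ with columns in $\mathcal E$. Suppose that*

$$
(F+ZJ')W=W\Gamma,\qquad W=J+J_2X, \tag{S1}
$$

*for some $X$ and $\Gamma$. Put $S=W'\Sigma_2W$ and $\Pi=\Sigma_2WS^{-1}W'$, and suppose that*

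$$
\tilde M^{-1}:=M^{-1}+N(I-\Pi)+ZS^{-1}W' \tag{S2}
$$

*is nonsingular. Then $K=\tilde M^{-1}\Sigma_2(\tilde M^{-1})'$ is diagonalized by an orthogonal $Q$ with $\operatorname{col}(QJ)=\operatorname{col}W$. For any such $Q$,*

$$
\tilde\varsigma=\big(Q,\ (\tilde M-I)Q,\ Q'KQ,\ RQ,\ \Omega_1,\ \Omega_2\big)
$$

*is a structure with the same $\Sigma_1,\Sigma_2,B_1$, and*

$$
\tilde B_2-B_2=-(Xc)'J_2'(I-\Pi)+RZS^{-1}W'. \tag{S3}
$$

*Moreover, $\tilde M\ne M$ if $Z\ne0$.*

*Proof.* Since $(I-\Pi)\Sigma_2W=0$, we have $(\tilde M^{-1}-M^{-1})\Sigma_2W=Z$. This proves the last claim and gives $\tilde M^{-1}\Sigma_2W=FW+Z=W\Gamma$.

The matrix $\tilde N=I-\tilde M^{-1}=N\Pi-ZS^{-1}W'$ has columns in $\mathcal E$ and rows in $\operatorname{col}W$. So $(\tilde M^{-1})'$ preserves $\operatorname{col}W$, and hence so does the symmetric matrix $K$. This gives $Q$.

The identities $\tilde M-I=\tilde N\tilde M=\tilde M\tilde N$ show that $(\tilde M-I)Q$ satisfies (2). The equalities for $\Sigma_1,\Sigma_2,B_1$ follow by substitution. Finally, $\tilde B_2-B_2=R(\tilde M^{-1}-M^{-1})$. Since $W'(I-\Pi)=0$,

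$$
J'(I-\Pi)=-X'J_2'(I-\Pi), \tag{S4}
$$

and (S3) follows from $RN=c'J'$. ∎

The two structures differ only in the conditional mean of $z_t$ given $u_t$ after the break. Thus

$$
\mathrm{KL}=\tfrac12(T-T_B)\,\|\Omega_2^{-1/2}(\tilde B_2-B_2)\Sigma_2^{1/2}\|_F^2. \tag{S5}
$$

**Lemma S2 (Size of the perturbation).** *Assume (3) and $\delta\le\gamma/20$. Let $Z$ have columns in $\mathcal E$ and norm $\xi\le\delta$. Then Lemma S1 applies with*

$$
\|X\|\le2\xi/\gamma,\qquad \|\tilde M-M\|\ge0.4\,\xi,\qquad \|\tilde M-I\|\le3\delta.
$$

*If also $m\ge1$, $RZ=0$ and $Z\mathcal K_{m-1}(A,c)=0$, then $\mathrm{KL}\le T\rho^2\xi^2(3\delta/\gamma)^{2m}$.*

*Proof.* Since $\delta\le1/20$, we have $\|A\|\le2.05\delta$, $\|F_{12}\|\le1.05\delta$, $\|N\|=\|M^{-1}P\|\le1.06\delta$ and $\|\Sigma_2\|^{1/2}\le1.5$.

Equation (S1) is equivalent to $\Gamma=I+A+Z_1+F_{12}X$ together with

$$
X=(\Lambda_2-I)^{-1}\big[X(A+Z_1+F_{12}X)-Z_2\big].
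$$

On the ball $\|X\|\le2\xi/\gamma\le0.1$, the right side has norm at most $1.32\,\xi/\gamma$ and Lipschitz constant at most $0.17$. It therefore has a fixed point.

The matrix $M'W$ has blocks $I+P'W$ and $X$, with $\|W\|\le1.005$. Hence the eigenvalues of $S=(M'W)'\Lambda(M'W)$ lie in $[0.85,1.2]$. It follows that $\|\Pi\|\le\|\Sigma_2\|^{1/2}\|S^{-1/2}\|\|W\|\le1.64$.

By (S4), $\|N(I-\Pi)\|\le1.06\delta\cdot(2\xi/\gamma)\cdot2.64\le0.28\,\xi$. Also $0.83\,\xi\le\|ZS^{-1}W'\|\le1.19\,\xi$. So (S2) gives

$$
0.5\,\xi\le\|\tilde M^{-1}-M^{-1}\|\le1.5\,\xi .
$$

In particular $\|\tilde M^{-1}-I\|\le2.56\delta\le0.128$. Thus $\tilde M$ exists, $\|\tilde M-I\|\le3\delta$, and $\|\tilde M-M\|\ge0.5\,\xi/(1.128\cdot1.053)\ge0.4\,\xi$.

For the divergence, put $W_\perp'=[-X,\ I]$. Then

$$
W_\perp'(F+ZJ'-I)=(\Lambda_2-I-XF_{12})W_\perp',
$$

because both sides agree on $W$ and on $J_2$. The condition $Z\mathcal K_{m-1}(A,c)=0$ gives $(F+ZJ'-I)^{m-1}Jc=JA^{m-1}c$. Multiplying by $W_\perp'$ yields the key identity

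$$
(\Lambda_2-I-XF_{12})^{m-1}Xc=XA^{m-1}c .
$$

The matrix in parentheses has smallest singular value at least $0.99\gamma$. Therefore

$$
\|Xc\,\Omega_2^{-1/2}\|_F\le\Big(\frac{2.1\delta}{\gamma}\Big)^{m-1}\frac{2\xi}{\gamma}\,1.06\,\delta\rho
\le1.01\,\xi\rho\Big(\frac{2.1\delta}{\gamma}\Big)^{m}.
$$

The matrix $\Sigma_2^{-1/2}\Pi\Sigma_2^{1/2}$ is an orthogonal projector, so $\|(I-\Pi)\Sigma_2^{1/2}\|\le1.5$. Now (S3) and (S5) give $\mathrm{KL}\le1.15\,T\rho^2\xi^2(2.1\delta/\gamma)^{2m}$. This implies the claim because $m\ge1$. ∎

**Proof of Proposition 1.** Since $q>r$, there is a unit vector $x\in\mathcal E\cap\ker R$. Since $(m-1)r<k$, there is a unit vector $v\in\mathbb R^k$ with $v'\mathcal K_{m-1}(A,c)=0$. Apply Lemma S2 with $Z=s\delta\,xv'$.

Under any relabeling, $\tilde M-I=\tilde\Delta J(QJ)'$, while $M-I=\Delta JJ'$. Hence

$$
0.4\,s\delta\le\|\tilde M-M\|\le\|\tilde\Delta-\Delta\|+\delta\|QJ-J\|.
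$$

This and the other bounds of Lemma S2 prove (i).

For (ii), let $s$ be the minimum displayed there. Then $\mathrm{KL}\le1/2$, so the total variation distance is at most $1/2$ by Pinsker's inequality. No estimate is at distance less than $0.2s$ from both structures. The two error probabilities therefore sum to at least $1/2$. ∎

### S.3 The Inverse Inequality and Genericity

Call a structure *$\kappa$-regular at scales* $0<\rho\le1$, $0<\delta\le\gamma\le1$ if the following hold.

- (a) The norms of $H$, $H^{-1}$, $M^{-1}$, $\Lambda^{-1}$, $P/\delta$, $R/\rho$ and $(\Lambda-I)/\gamma$ are at most $\kappa$.
- (b) All gaps $|\lambda_i-\lambda_j|$, $i\ne j$, and the norms of all columns of $P$ are at least $\delta/\kappa$.
- (c) The $\min(q,r)$-th singular value of $RH^{-1}E/\rho$ is at least $1/\kappa$.
- (d) If $q>r$, the $k$-th singular value of $\mathcal K_m(A/\delta,\,c/(\rho\delta))$ and the $dm$-th singular value of $\mathcal K_m((\Lambda_2-I)/\gamma,\,V_2)$ are at least $1/\kappa$.

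**Lemma S3 (Inverse inequality).** *Let $\varsigma$ be $\kappa$-regular and let $\tilde\varsigma$ be any structure. Put*

$$
\nu=\max_{i=1,2}\max\{\|\tilde\Sigma_i-\Sigma_i\|,\|\tilde B_i-B_i\|\},
\qquad \mu=\frac{\nu\,\gamma^m}{\rho\,\delta^{m+1}}.
$$

*There is a $C$, depending only on $\kappa$ and the dimensions, such that $\mu\le1/C$ implies, after relabeling $\tilde\varsigma$,*

$$
\|\tilde H-H\|+\frac{\|\tilde\Delta-\Delta\|+\|\tilde\Lambda-\Lambda\|}{\delta}+\frac{\|\tilde R-R\|}{\rho}\le C\mu .
$$

*Proof.* Pass to the whitened coordinates of $\varsigma$, which changes norms by bounded factors. All $O(\cdot)$ constants depend only on $\kappa$ and the dimensions. Put $\omega=\delta/\gamma$ and $\nu_1=\nu/(\rho\delta)$, so that $\mu=\nu_1\omega^{-m}$. Define

$$
\tilde M=(\tilde H+\tilde\Delta)\tilde H^{-1},\quad \tilde N=I-\tilde M^{-1},\quad
\tilde F=\tilde\Sigma_1^{-1}\tilde M^{-1}\tilde\Sigma_2,\quad
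\mathcal W=\operatorname{col}\big((\tilde H^{-1})'J\big).
$$

The columns of $\tilde N$ lie in $\mathcal E$, its rows lie in $\mathcal W$, and $\tilde B_1-\tilde B_2=\tilde B_1\tilde N$. Also $\tilde F=(\tilde H^{-1})'\tilde\Lambda(\tilde H+\tilde\Delta)'$ preserves $\mathcal W$. Steps 1–3 show that

$$
\tilde N=N+O(\delta\mu). \tag{S6}
$$

*Step 1: the part seen by the proxies.* We have $\tilde B_1(\tilde N-N)=O(\nu)$. By (c) and $\nu\le\rho\mu$, the restriction of $\tilde B_1$ to $\mathcal E$ has $\min(q,r)$ singular values bounded below by a multiple of $\rho$. If $q\le r$, this proves (S6).

Suppose now that $q>r$. The kernel of that restriction has an orthonormal basis $\tilde V=V+O(\nu/\rho)$, and

$$
\tilde N=N+\tilde VY+O(\delta\nu_1) \tag{S7}
$$

for some $d\times n$ matrix $Y$, on which we have no bound yet. Put

$$
U=\tilde\Sigma_1^{-1}\tilde V,\quad \bar F=\frac{F-I}{\gamma},\quad
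\hat F=\frac{\tilde F+UY\tilde\Sigma_2-I}{\gamma},\quad
\Theta=\frac{(\tilde B_1-\tilde B_2)'}{\rho\delta}.
$$

The term in $Y$ cancels in $\hat F$, so

$$
U=V+O(\nu_1),\qquad \hat F=\bar F+O(\nu_1),\qquad \Theta=Jc/(\rho\delta)+O(\nu_1),
$$

and all three are bounded. Moreover, $\operatorname{col}\Theta\subset\mathcal W$ and $\hat F\mathcal W\subset\mathcal W+\operatorname{col}U$.

*Step 2: recovering $\mathcal W$.* Put $\eta=\nu_1\omega^{1-m}=\omega\mu$, so that $\nu_1\le\eta\le\mu$. Since $\bar FJ=\omega J(A/\delta)$, the first part of (d) gives matrices $D_i=O(\omega^{1-m})$ with

$$
J=\sum_{i<m}\bar F^i\frac{Jc}{\rho\delta}D_i=\sum_{i<m}\hat F^i\Theta D_i+O(\eta).
$$

The columns of $\hat F^i\Theta$ lie in $\mathcal W+\operatorname{col}\mathcal K_i(\hat F,U)$. Hence there are matrices $X_i$ and an $n\times k$ matrix $W$, with columns in $\mathcal W$, such that

$$
W=J+\sum_{i=0}^{m-2}\hat F^iUX_i+O(\eta). \tag{S8}
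$$

Set $X_{m-1}=0$. The lower block of $\bar F^iV$ is $((\Lambda_2-I)/\gamma)^iV_2$. So the second part of (d) implies that $[J,\mathcal K_m(\hat F,U)]$ has a bounded left inverse. Call its row blocks $G_*,G_0,\dots,G_{m-1}$. By (S8),

$$
G_*W=I+O(\eta),\qquad G_iW=X_i+O(\eta).
$$

In particular $W$ is a basis of $\mathcal W$. Thus $(\tilde F-I)W/\gamma=W\Gamma$ for some $\Gamma$. With $Y_*=Y\tilde\Sigma_2W/\gamma$, we have

$$
W\Gamma+UY_*=\hat FW=JA/\gamma+\sum_{i=1}^{m-1}\hat F^iUX_{i-1}+O(\eta).
$$

Applying $G_*$ gives $\Gamma=O(1)$. Applying $G_i$ for $i=m-1,\dots,1$ gives $X_{i-1}=X_i\Gamma+O(\eta)$, so every $X_i$ is $O(\eta)$. Applying $G_0$ gives $Y_*=O(\eta)$. Therefore

$$
W=J+O(\eta),\qquad Y\tilde\Sigma_2W=O(\gamma\eta)=O(\delta\mu).
$$

*Step 3: recovering $N$.* By (S7) and $N=O(\delta)$, we obtain $\tilde N\tilde\Sigma_2W=N\Sigma_2J+O(\delta\mu)$. The row spaces of $\tilde N$ and $N$ give

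$$
\tilde N=\tilde N\tilde\Sigma_2W(W'\tilde\Sigma_2W)^{-1}W',\qquad
N=N\Sigma_2J(J'\Sigma_2J)^{-1}J'.
$$

Comparing these proves (S6).

*Step 4: recovering the shocks.* By (S6), $\tilde M=M+O(\delta\mu)$ and

$$
\tilde H\tilde\Lambda\tilde H'=\tilde M^{-1}\tilde\Sigma_2(\tilde M^{-1})'=\Lambda+O(\delta\mu).
$$

The matrix $Q=\tilde\Sigma_1^{-1/2}\tilde H$ is orthogonal, and $Q\tilde\Lambda Q'=\Lambda+O(\delta\mu)$. The eigenvalues of $\Lambda$ are $\delta/\kappa$ apart. By the Weyl and Davis–Kahan inequalities, a signed permutation of the shocks gives $\tilde\Lambda=\Lambda+O(\delta\mu)$ and $\tilde H=I+O(\mu)$.

Then $\tilde\Delta=(\tilde M-I)\tilde H=\Delta+O(\delta\mu)$ and $\tilde R=\tilde B_1\tilde H=R+O(\rho\mu)$. By (b), the first $k$ columns of the permuted $\tilde\Delta$ are nonzero. The permutation therefore preserves the target group and is a relabeling. ∎

For a shape, put $P_0=H^{-1}ED_0$, $A_0=L_1+P_0'J$ and $c_0=P_0'R_0'$. Under Assumption 2, for small $\delta$,

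$$
A/\delta=A_0+O(\delta),\qquad c/(\rho\delta)=c_0+O(\delta). \tag{S9}
$$

Call $(x,v)\in\mathcal E\times\mathbb R^k$ *admissible* if $R_0x=0$ and $v'\mathcal K_{m-1}(A_0,c_0)=0$. When $m=0$, call every such pair admissible. Let $\Xi$ be the $k\times k$ matrix with zero diagonal and

$$
\Xi_{ih}=\frac{x_iv_h+v_ix_h}{\ell_h-\ell_i}\qquad(i\ne h),
$$

where $x_i$ here denotes an entry of $x$. For the two parameters in (5), define respectively

$$
\dot g(x,v)=w'HJ\,\Xi e_j,\qquad \dot g(x,v)=w'H(P_0\Xi-xv')e_j .
$$

**Lemma S4 (Generic shapes).** *Almost every shape has the following properties.*

1. *The $\ell_i$ are distinct and nonzero, $D_0$ has no zero column, and $R_0H^{-1}E$ has rank $\min(q,r)$.*
2. *If $q>r$, the first $k$ columns of $\mathcal K_m(A_0,c_0)$ are independent.*
3. *If $q>r$ and (4) holds, $\mathcal K_m(L_2,V_2)$ has rank $dm$.*
4. *For a given $g$ in (5), some admissible pair has $\dot g(x,v)\ne0$.*

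*Proof.* Property 1 is clear. Where the relevant ranks are full, the orthogonal projectors onto the spaces of admissible $x$ and $v$ are rational in the shape. Each remaining property thus holds off the zero set of a rational function, and it suffices to give one example of each. Take distinct nonzero $\ell_i$ throughout.

For property 3, the rank does not depend on the basis of $\operatorname{col}V$. Choose a basis with lower block $[\mathbf 1,L_2^m\mathbf 1,\dots,L_2^{(d-1)m}\mathbf 1]$. Its Krylov matrix is a Vandermonde matrix with $dm\le n-k$ columns. Any $d$-dimensional subspace arises as $\mathcal E\cap\ker R_0$ for suitable $H$ and $R_0$.

For properties 2 and 4, choose $0\ne y\in\operatorname{col}E$, with $w'y\ne0$ in the second case of (5). Choose $H$ so that all entries of $x=H^{-1}y$ and of $H'w$ are nonzero. Choose $R_0$ satisfying property 1, with $R_0x=0$ if $q>r$.

Set $D_0=\theta D_*$ and let $\theta\to0$. Then $A_0\to L_1$, and $\dot g(x,\cdot)$ tends to a linear function of $v$. This function is nonzero. In the first case of (5), the coefficient of $v_i$, $i\ne j$, is $w'He_i\,x_j/(\ell_j-\ell_i)$. In the second case the function is $-w'y\,v_j$. Fix a $v$ with no zero entry at which it does not vanish. This settles $m=0$.

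If $q>r$, define $b\in\mathbb R^k$ by

$$
b_i=\Big(v_i\prod_{h\le k,\,h\ne i}(\ell_i-\ell_h)\Big)^{-1}.
$$

The vectors $b,L_1b,\dots,L_1^{k-1}b$ form a basis. Lagrange interpolation gives $v'L_1^pb=0$ for $p\le k-2$.

Among the first $k$ columns of an $m$-block Krylov matrix, let $m_a$ be the number generated by starting column $a$. Then $m_1=m$ and $\sum_a m_a=k$. Let $c_*$ have $a$-th column $L_1^{m_{a+1}+\dots+m_r}b$. The first $k$ columns of $\mathcal K_m(L_1,c_*)$ are then the basis above in some order, and $L_1^{k-1}b$ occurs in the last block. Hence $v'\mathcal K_{m-1}(L_1,c_*)=0$.

Since $R_0H^{-1}E$ has rank $r$, we can choose $D_*$ so that $c_0=\theta c_*$. For small $\theta\ne0$, property 2 holds. The projection of $v$ onto the admissible space tends to $v$, which gives property 4. ∎

Suppose (4) holds and $\vartheta^\circ$ has properties 1–3. By (S9) and continuity, there are a ball $\mathcal N$, a finite $\kappa$ and an $\omega_0>0$ such that

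$$
\text{every shape in }\mathcal N\text{ gives a }\kappa\text{-regular structure whenever }\delta\le\omega_0\gamma. \tag{S10}
$$

In checking (b), note that a target and a non-target variance differ by at least $\gamma\min_{i>k}|\ell_i|-\delta$. Properties 1–2 also imply $c_0\ne0$. Since $(B_1-B_2)H=c'J'$, the norm $\|B_1-B_2\|$ has exact order $\rho\delta$ on $\mathcal N$.

### S.4 Proof of Proposition 2

Suppose (4) holds. Being $\kappa$-regular for some $\kappa$ at scales $(1,1,1)$ means that finitely many matrices, rational in $\varsigma$, have maximal rank. By (S10) one structure has this property, so almost every structure has it.

Lemma S3 with $\nu=0$ gives global identification. For $\tilde\varsigma$ near $\varsigma$, the relabeling in that lemma is the identity. Since the $\Omega_i$ are part of the reduced form, we get $\|\tilde\varsigma-\varsigma\|\le C\|\sigma(\tilde\varsigma)-\sigma(\varsigma)\|$. The Jacobian is therefore injective.

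Suppose (4) fails, so that $q>r$ and $dm>n-k$. By property 2 of Lemma S4 and (S9), almost every structure has distinct $\lambda_i$ and has the first $k$ columns of $\mathcal K_m(A,c)$ independent. Fix such a structure and whiten. Because $dm>n-k$, there are vectors $a_0,\dots,a_{m-1}$, not all zero, with $\sum_p\Lambda_2^pV_2a_p=0$.

For $\Gamma$ near $I+A$, the matrix $\mathcal K_{m-1}(\Gamma,c)$ has full column rank and $\mathcal K_m(\Gamma,c)$ has rank $k$. Choose a unit vector $v=v(\Gamma)$, smooth in $\Gamma$, with $v'\mathcal K_{m-1}(\Gamma,c)=0$. Put

$$
Z=\theta\sum_{p<m}Va_pv'\Gamma^p,\qquad
X=\theta\sum_{p<m}\ \sum_{\substack{i,h\ge0\\ i+h=p-1}}\Lambda_2^iV_2a_pv'\Gamma^h .
$$

Telescoping gives $\Lambda_2X-X\Gamma=-Z_2$. Also $Xc=0$, because $h\le m-2$ in every term. For small $\theta$, the implicit function theorem solves $\Gamma=I+A+Z_1+F_{12}X$. Thus (S1) holds, and (S3) gives $\tilde B_2=B_2$. The resulting structure has the same reduced form. It tends to $\varsigma$ as $\theta\to0$ if we choose $Q\to I$.

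It remains to check that $Z\ne0$ for $\theta\ne0$. Suppose that the rows $v'\Gamma^p$, $p<m$, satisfy a linear relation with highest index $p_*$. Multiplying it by $\Gamma^{m-1-p_*}c$ gives $v'\Gamma^{m-1}c=0$. This contradicts $\operatorname{rank}\mathcal K_m(\Gamma,c)=k$. The rows are therefore independent, so $Z\ne0$ and $\tilde M\ne M$. ∎

### S.5 Proof of Proposition 3

Take $\vartheta^\circ$ as in Lemma S4 and $\mathcal N$ as in (S10).

*Upper bound.* By (6),

$$
\|\sigma(\hat\varsigma)-\sigma(\varsigma)\|\le(1+C_0)\|\hat\sigma-\sigma(\varsigma)\|+T^{-1/2}=:\hat\nu,
$$

and $\mathbb E\hat\nu=O(T^{-1/2})$ uniformly. Put $\hat\mu=\hat\nu\gamma^m/(\rho\delta^{m+1})$.

When $\hat\mu$ is below a small constant, so is $\hat\nu$, and the errors in $\Sigma_i$ and $B_i$ are $O(\hat\nu)$. Lemma S3 then gives $|\hat g-g|=O(\hat\mu)$. For small $\mathcal N$, its relabeling is the one that brings $\hat H$ closest to $H^\circ$. When $\hat\mu$ exceeds that constant, the truncated loss is trivially $O(\hat\mu)$. Taking expectations proves the upper bound.

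*Lower bound.* Work in the whitened coordinates of $\vartheta^\circ$, and write $\omega=\delta/\gamma\ge\delta$. Choose an admissible pair of unit vectors $(x,v^\circ)$ with $\dot g(x,v^\circ)\ne0$. If $m\ge1$, (S9) and property 2 give a unit vector $v=v^\circ+O(\delta)$ with $v'\mathcal K_{m-1}(A,c)=0$. If $m=0$, take $v=v^\circ$.

Set $Z=s\delta\,xv'$ with $s>0$ small. For small $\omega_0$, Lemma S2 applies with fixed multiples of the three scales. It gives $X=O(s\omega)$ and

$$
\mathrm{KL}=O\big(Ts^2\rho^2\delta^2\omega^{2m}\big)=O(s^2/\varphi_T^2). \tag{S11}
$$

For $m=0$, (S11) follows directly from (S3) and (S5).

We next show that the alternative has its shape in $\mathcal N$ and moves $g$ by order $s$. We have $S=I+O(\omega)$. By (S2) and (S4),

$$
\tilde M^{-1}M=I+s\delta\,xv'J'+O(s\delta\omega). \tag{S12}
$$

Write $\bar x=J'x$. Since $K=(\tilde M^{-1}M)\Lambda(\tilde M^{-1}M)'$,

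$$
K-I=\begin{pmatrix}
\delta\,[L_1+s(\bar xv'+v\bar x')+O(s\omega)] & O(s\delta)\\
O(s\delta) & \gamma\,[L_2+O(s\omega)]
\end{pmatrix}.
$$

The orthogonal matrix

$$
\big[\,W(W'W)^{-1/2},\ W_\perp(W_\perp'W_\perp)^{-1/2}\,\big]=I+O(s\omega)
$$

block-diagonalizes $K-I$. It changes each diagonal block by $O(s\delta\|X\|+\gamma\|X\|^2)=O(s^2\delta\omega)$, so both blocks keep the displayed form. The $\ell_i$ are distinct, so we may expand the eigenvectors within each block. This gives a choice of $Q$ with

$$
Q=I+O(s),\qquad QJ=J(I+s\Xi)+O(s^2+s\omega),\qquad \tilde\ell=\ell+O(s),
$$

where $\Xi$ is evaluated at $(x,v^\circ)$. By (S12), $\tilde M-I=\delta[(P_0-sxv')J'+O(s\omega)]$. Hence

$$
\tilde\Delta J/\delta=P_0+s(P_0\Xi-xv^{\circ\prime})+O(s^2+s\omega).
$$

Also $\tilde R/\rho=R_0Q$. Returning to the original coordinates, the alternative satisfies Assumption 2 with the same scales. Its shape is $\vartheta^\circ+O(s)$, and

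$$
\tilde g-g=s\,\dot g(x,v^\circ)+O(s^2+s\omega).
$$

Take $s=s_0\min\{1,\varphi_T\}$, with $s_0$ and $\omega_0$ small constants. Then the alternative shape lies in $\mathcal N$, $|\tilde g-g|\ge s|\dot g|/2$, and $\mathrm{KL}\le1/2$ by (S11). As in Proposition 1(ii), any estimator errs by at least $s|\dot g|/4$ with probability at least $1/4$ under one of the two structures. This proves the lower bound. ∎
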